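# Coordination in infinite team Markov games: two counterexamples and two short convergence proofs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We examine the convergence theorem of Melo and Ribeiro for *approximate biased adaptive play* (ABAP). The theorem cannot be proved at full strength, because it is false: it fails for two agents with two actions each, a Lipschitz Q-function and independent uniform states. A second example rules out convergence in probability as well. We then prove two corrected versions. The first keeps the full conclusion with no added hypothesis, changes only the distance used to select past plays, and takes a few lines. The second keeps the algorithm and adds two local hypotheses, neither of which can be dropped.

**Categories and Subject Descriptors:** I.2.11 [Artificial Intelligence]: Distributed Artificial Intelligence

**General Terms:** Theory

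**Keywords:** Adaptive play, team Markov games, nearest neighbors

## 1. INTRODUCTION

Agents with a common payoff may face several optimal joint actions and must then settle on the same one. Biased adaptive play (BAP), which Wang and Sandholm [8] developed from Young's adaptive play [10], achieves this when there are finitely many states. Melo and Ribeiro [5] extended it to continuous state-spaces by letting the agents consult the plays at the $m$ nearest previously visited states. Their Theorem 2 asserts that the resulting algorithm, ABAP, coordinates with probability 1 (w.p.1) in almost every state. ABAP is studied further in [6], whose results we do not assess. We know of no earlier correction of the theorem.

This paper does not give a simpler proof of that assertion as stated. It disproves the assertion (Theorem 3) and repairs it in two ways. Theorem 4 compares states by their sets of optimal actions, and needs neither topology nor continuity. Theorem 5 treats the unmodified algorithm. No lemma from [5] or [8] is assumed.

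The closest work outside multi-agent learning concerns random points that copy the color of their nearest predecessor [1, 2, 7]. The argument in Theorem 5 that protects a ball from outside influence follows Preater [7] and, most closely, Basdevant, Blanc, Curien and Singh [2, Lemma 2.1]. We adapt it to dependent states and $m$ neighbors, and add a step that creates the initial agreement. Our counterexamples are in the spirit of known failures of nearest-neighbor rules, in the pointwise almost sure sense [3] and under dependent sampling [4, Section 3.2].

Sections 2 and 3 give the background. Section 4 states the results, Section 5 constructs the counterexamples, and Section 6 locates the errors in the original proof.

## 2. BIASED ADAPTIVE PLAY

### 2.1 Virtual games

Consider $N$ agents with a finite joint action set $\mathcal A=\times_k\mathcal A_k$ and a common payoff. Let $D\subset\mathcal A$ be the set of optimal joint actions. The *virtual game* pays 1 on $D$ and 0 elsewhere.

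### 2.2 The decision rule

The agents consult a *memory* of $m$ past joint actions. Independently of the others, agent $k$ draws $K$ of them uniformly without replacement.

- If the sampled actions all have the same reduced action $a_{-k}$, and at least one lies in $D$, the agent plays its component of the most recent sampled action in $D$.
- Otherwise it plays a best response, in the virtual game, to the empirical play of the others in the sample. Ties are broken uniformly at random.

In BAP the memory consists of the last $m$ plays. Throughout we assume $m\ge K(N+2)$, the condition for convergence of BAP given in [5]. Call a memory *unanimous* if it consists of $m$ copies of a single $a\in D$. A unanimous memory always produces the play $a$.

The next lemma uses Young's block argument [10]; see also [8].

**LEMMA 1.** *There is $q>0$, depending only on $m,K,N,|\mathcal A|$, such that from any memory BAP reaches a unanimous memory within $m+K$ rounds with probability at least $q$. Hence, w.p.1, BAP eventually repeats one action in $D$ forever.*

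PROOF. We exhibit a possible run. For $K$ rounds, let all agents draw the same sample $S$, the last $K$ initial plays, and repeat their responses. This gives a block of $K$ copies of some $b$. Since $m\ge3K$, both $S$ and this block remain available for $K$ more rounds. These rounds can produce $K$ copies of some $a\in D$:

- If $b\in D$, all agents draw the block, and $a=b$.
- If $b\notin D$ but some $a=(a_k,b_{-k})$ lies in $D$, agent $k$ draws the block and plays $a_k$. The others draw $S$ and play $b_{-k}$.
- Otherwise every action earns 0 against the block. All agents draw it and can play any fixed $a\in D$.

Drawing the latest $K$ plays for another $m-K$ rounds makes the memory unanimous. Each prescribed round has probability at least $\binom mK^{-N}|\mathcal A|^{-1}$. □

## 3. MARKOV MODELS

### 3.1 Markov chains

Let $\{Y(t)\}$ be a Markov chain with kernel $\mathsf P$ on a compact set $\mathcal X\subset\mathbb R^p$. We assume that it is $\psi$-irreducible, with $\psi$ maximal, and Harris recurrent. Thus, from any initial state, each set of positive $\psi$-measure is visited infinitely often w.p.1. Lebesgue measure is denoted by $\lambda$.

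We use two theorems of Lévy, valid for any filtration $(\mathcal F_n)$ [9].

- *Zero-one law.* If $G\in\sigma(\bigcup_n\mathcal F_n)$, then $\mathbb P[G\mid\mathcal F_n]\to\mathbf 1_G$ w.p.1.
- *Conditional Borel–Cantelli lemma.* If $E_n\in\mathcal F_n$ and $\sum_n\mathbb P[E_n\mid\mathcal F_{n-1}]=\infty$ w.p.1, then w.p.1 infinitely many $E_n$ occur.

### 3.2 Team Markov games

Let $Q^*$ be the optimal Q-function of a team Markov game on $\mathcal X$ with discount factor $\gamma$, and put
$$\mathbf{opt}(x)=\arg\max_{a\in\mathcal A}Q^*(x,a).$$
As in [5], the agents know $Q^*$ and at time $t$ play the stage game at $Y(t)$. The chain is independent of their random choices.

## 4. APPROXIMATE BAP

Let $\mathcal H(t)$ be the history of states and plays before time $t$. Let $S_m(x,\mathcal H(t))$ consist of the $m$ past visits nearest to $x$ in a fixed norm, with ties resolved in favor of recent visits. At state $x$, ABAP applies the rule of Section 2.2 with $D=\mathbf{opt}(x)$, using the plays at these visits as its memory. The first $m$ plays are arbitrary.

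**Definition 2.** *The agents* coordinate at $x$ *if, w.p.1, there is $a\in\mathbf{opt}(x)$ such that for all large $t$ the memory at $x$ consists of $m$ copies of $a$.*

Write $\mathrm{err}_t(x)$ for the probability, given $\mathcal H(t)$, that the rule applied at $x$ yields a joint action outside $\mathbf{opt}(x)$. Convergence to optimal play at $x$ requires at least that $\mathrm{err}_t(x)\to0$. Our positive results give the strong property in Definition 2, and our counterexamples violate this weak one.

The assertion under study is the following.

**Claim** ([5, Theorem 2]). *If $\psi\ll\lambda$ and $Q^*$ is continuous outside a $\psi$-null set, then w.p.1 ABAP converges to optimal play at $\psi$-almost every state.*

**THEOREM 3.** *The Claim is false. Let $N=2$, $K\ge1$, $m\ge4K$ and $\varepsilon=\binom mK^{-2}$. Each of the following occurs in an instance that satisfies all its hypotheses and has $Q^*$ Lipschitz.*

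1. *The states are independent and uniform on $[0,1]$. For every $x$ in a set of measure at least $1/2$, w.p.1, $\mathrm{err}_t(x)\ge\varepsilon$ for infinitely many $t$.*
2. *The map $\mathbf{opt}$ is locally constant at $\psi$-almost every state. Yet $\mathbb E[\mathrm{err}_t(x)]\not\to0$ on a set of positive $\psi$-measure.*

PROOF. See Section 5. □

Section 6 of [5] suggests replacing $\|x-y\|$ by $\|\phi(x)-\phi(y)\|$, where $\phi$ is a vector of basis functions for $Q^*$. Our first repair takes $\phi(x)\in\{0,1\}^{\mathcal A}$ to be the payoff vector of the virtual game at $x$, which the agents compute anyway.

**THEOREM 4.** *If ABAP selects its memory with the distance $\|\phi(x)-\phi(y)\|$, where $\phi(x)=\mathbf 1_{\mathbf{opt}(x)}$, then the agents coordinate at $\psi$-almost every state. Neither continuity of $Q^*$ nor $\psi\ll\lambda$ is required.*

PROOF. The finitely many measurable sets $\mathcal X_D=\{x:\mathbf{opt}(x)=D\}$ partition $\mathcal X$. So $\psi$-almost every state lies in one of positive measure, and such a set is visited infinitely often. Two states are at distance zero exactly when they lie in the same $\mathcal X_D$. After $m$ visits to $\mathcal X_D$, the tie-breaking rule therefore makes the memory at every $x\in\mathcal X_D$ the last $m$ plays in $\mathcal X_D$. The plays in $\mathcal X_D$ then follow BAP, and Lemma 1 applies. □

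Our second repair retains the original distance. Call $x$ *regular* if some open ball $U$ of $\mathbb R^p$, centered at $x$ and contained in $\mathcal X$, satisfies:

- **(R1)** $\mathbf{opt}$ is constant on $U$.
- **(R2)** There is $\kappa<\infty$ such that, for every $y\in\mathcal X$, the measure $\mathsf P(y,\cdot)$ has a density $f(y,\cdot)$ on $U$ with $f(y,z)\le\kappa f(y,z')$ for all $z,z'\in U$.

For instance, a continuous positive transition density satisfies (R2) at every interior state.

**THEOREM 5.** *If $\psi\ll\lambda$, then agents following the unmodified ABAP coordinate at $\psi$-almost every regular state.*

PROOF. See the Appendix. □

## 5. TWO COUNTEREXAMPLES

Both examples use two agents with actions $\{0,1\}$. Given disjoint, nonempty, relatively open sets $U_0,U_1\subset\mathcal X$, define the reward by
$$r(x,(i,i))=1-\operatorname{dist}(x,\mathcal X\setminus U_{1-i}),\qquad r(x,(0,1))=r(x,(1,0))=0.$$
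Transitions follow $\mathsf P$ whatever the actions. Since $\max_a r(x,a)=1$ everywhere, $Q^*=r+\gamma/(1-\gamma)$, which is Lipschitz. We have $\mathbf{opt}=\{(i,i)\}$ on $U_i$, and $\mathbf{opt}=\{(0,0),(1,1)\}$ outside $U_0\cup U_1$.

Call $x\notin U_0\cup U_1$ *split* at time $t$ if its memory contains $K$ plays $(0,0)$ and $K$ plays $(1,1)$. If the first agent draws the former and the second draws the latter, they play $(0,1)$. Hence
$$x\text{ split at time }t\quad\Longrightarrow\quad\mathrm{err}_t(x)\ge\varepsilon. \tag{1}$$

### Example 1: independent states

Let the $Y(t)$ be independent and uniform on $[0,1]$. This chain is Harris recurrent with $\psi=\lambda$.

*The sets.* Put $n_j=2^{j^2}$. For $j\ge1$, *block $j$* of a number consists of the $j+2$ binary digits following position $n_j^2$. It ends by position $(n_j+1)^2$, so the blocks are disjoint. A block is *constant* if all its digits agree.

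Consider the numbers whose first constant block consists of $i$'s. They form a countable union of dyadic intervals; let $U_i$ be the union of the interiors of these intervals. Let $C$ be the set of numbers with no constant block. Then
$$\lambda(C)\ge1-\sum_{j\ge1}2^{-j-1}=\tfrac12 .$$

Fix $x\in C$, and put $T_n=2^{n^2}$ and $I_n=[x-1/T_n,\,x+1/T_n]$. Suppose $n_{j-1}<n\le n_j$. The numbers sharing their first $n^2$ digits with $x$ lie in $I_n$. Their blocks before block $j$ are not constant, and their block $j$ is unrestricted. Therefore
$$\lambda(I_n\cap U_i)\ge 2^{-j-2}/T_n,\qquad i=0,1. \tag{2}$$

*The plays.* At a state in $U_i$, an agent either plays $i$ by the first clause of the rule or has $i$ among its best responses. So $(i,i)$ is played there with probability at least $1/4$, whatever the history.

Let $E_n$ be the event that $I_n$ receives exactly $2K$ visits during $T_{n-1}\le t<T_n$, with $K$ plays $(0,0)$ and $K$ plays $(1,1)$. Summing over the choices of the $2K$ times and using (2), we get, for large $n$,
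$$\mathbb P[E_n\mid\mathcal H(T_{n-1})]\ge\binom{T_n-T_{n-1}}{2K}\Big(\frac{2^{-j-4}}{T_n}\Big)^{2K}\Big(1-\frac2{T_n}\Big)^{T_n}\ge c\,4^{-Kj},$$
where $c>0$ depends only on $K$. Since $\sum_j(n_j-n_{j-1})4^{-Kj}=\infty$, infinitely many $E_n$ occur w.p.1.

The probability that $I_n$ is visited before time $T_{n-1}$ is at most $2T_{n-1}/T_n=4^{1-n}$. So w.p.1 this happens for only finitely many $n$. For every other $n$ at which $E_n$ occurs, the $2K$ visits in question are the nearest ones to $x$ at time $T_n$, and $x$ is split. By (1), part 1 of Theorem 3 follows. □

The failure also shows in the actions actually taken. By Fubini's theorem, $\sum_t\int_C\mathrm{err}_t(x)\,dx=\infty$ w.p.1. By the conditional Borel–Cantelli lemma, the agents play non-optimally at infinitely many visits to $C$, even after any fixed null set is removed.

### Example 2: no convergence in probability

Let $\mathcal X=[-3,3]\times[0,1]$ with the Euclidean norm, $U_0=\{x_1<-2\}$ and $U_1=\{x_1>2\}$. Then $\mathbf{opt}$ is locally constant off two segments. The chain will carry the two conventions into the unit square along interleaved lines.

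*The chain.* A *tour* is a finite list of compact, nowhere dense sets of positive area. We construct tours $0,1,2,\dots$ with all their sets pairwise disjoint. From a set that has a successor in its tour, the chain jumps to a uniform point of that successor. From any other state, it selects tour $j$ with probability $2^{-j-1}$ and jumps to a uniform point of its first set.

Every tour is run infinitely often. Hence the chain is Harris recurrent, and $\psi$ is Lebesgue measure restricted to the union of all the sets. Tour 0 is a single set $W\subset[0,1]^2$ of area greater than $0.999$, and $Y(0)$ is uniform on $W$.

*Tour $j$.* Suppose tours $0,\dots,j-1$ are defined. Call a visit *old* if it precedes the first tour of index at least $j$. The law of the old visits is already determined. Independently of them, that first tour is tour $j$ with probability $1/2$. We condition on this event.

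Choose $s\ge j$ such that there are at most $s$ old visits with probability at least $3/4$. Choose an integer $n$ with $n^2\ge18s$. Let $\eta$ be the reciprocal of a large integer, fixed below, with $(m+2)\eta<0.01/n$. The tour aims at the following targets, in order.

1. *Lines.* For $i=0,\dots,n$, move horizontally at height $i/n$ in steps of $\eta$. Go from abscissa $-3$ to $1$ if $i$ is even, and from $3$ to $0$ if $i$ is odd.
2. *Spots.* Divide $[0,1]^2$ into $n^2$ equal squares. In each square, aim $K$ times at the spot $0.3/n$ below its center and $K$ times at the spot $0.3/n$ above it.
3. *Wait.* Aim $s$ times at the corner $(-3,0)$.

Replace each target in turn by a compact, nowhere dense subset of $\mathcal X$ of positive area, within $\eta/10$ of the target and disjoint from all sets chosen so far. This is possible because those sets are finitely many, closed and nowhere dense.

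*Play on the lines.* W.p.1 no old visit lies on a line. For small $\eta$, therefore, with probability at least $7/8$ all old visits are farther than $(m+2)\eta$ from the lines. In that case, from the $(m+1)$-st visit of a line onward, the $m$ nearest visits are the $m$ preceding ones. Indeed, these lie within $(m+0.2)\eta$, while all others are at least $(m+0.8)\eta$ away.

Play along a line thus follows BAP during its first $1/\eta$ visits, apart from the initial $m$. These visits lie in $U_0$ for even lines and in $U_1$ for odd lines. By Lemma 1, for small $\eta$ all $n+1$ lines reach unanimity there with conditional probability at least $7/8$. The agreed action remains optimal on the rest of the line and is repeated.

Fix such an $\eta$. With probability at least $1/2$, there are at most $s$ old visits and, across the unit square, even lines carry $(0,0)$ and odd lines carry $(1,1)$. Assume this event.

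*Play at the spots.* Call a square *clean* if no old visit lies within $1/n$ of its center. An old visit spoils at most nine squares, so at least half are clean.

In a clean square, a visit to a spot has $m$ visits of the adjacent line within $0.21/n$. The only other visits that close are earlier ones to the same spot. By induction, it copies the action of that line.

A point within $0.05/n$ of the center of a clean square has the square's $2K$ spot visits within $0.36/n$, and no other visit within $0.44/n$. It is therefore split, and stays so during the wait. These points have total area at least $\pi/800$, of which at least $0.002$ lies in $W$.

*Conclusion.* Let $t_j\ge j$ be the length of tour $j$. Since there are at most $s$ old visits, $\mathcal H(t_j)$ contains all line and spot visits and nothing beyond the wait. Removing the conditioning and using (1),
$$\int_W\mathbb E[\mathrm{err}_{t_j}(x)]\,dx\ge\tfrac14\cdot0.002\,\varepsilon\qquad\text{for every }j\ge1.$$
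By bounded convergence, $\mathbb E[\mathrm{err}_t(x)]$ cannot tend to 0 for almost every $x\in W$. This proves part 2 of Theorem 3. □

## 6. DISCUSSION

**Boundaries need not be null:** Lemma 4 of [5] asserts that continuity of $Q^*$ makes $\mathbf{opt}$ locally constant almost everywhere. Its proof treats the topological boundary of an open set as a manifold of lower dimension. In Example 1, by (2), $\mathbf{opt}$ is locally constant at no point of $C$.

**Nearest is not most recent:** The proof in [5] also states that ABAP reduces to BAP once the memory at $x$ lies in a region where $\mathbf{opt}$ is constant. But each play in that memory was produced from the memory at a different state, so agreement at $x$ need not persist. In Example 2 the conclusion of their Lemma 4 holds and the theorem still fails. The distance in Theorem 4 makes the intended reduction exact.

**The added hypotheses:** Example 1 satisfies (R2) almost everywhere, and Example 2 satisfies (R1) almost everywhere. So neither condition can be omitted from Theorem 5. We do not claim that they are the weakest possible.

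**Storage:** The variant in Theorem 4 needs only $m$ plays for each optimal set that occurs. It also coordinates after a single finite random time, simultaneously at all states outside a fixed $\psi$-null set.

## APPENDIX

## A. PROOF OF THEOREM 5

Fix a regular state $x$ that lies in the support of $\psi$ and is not an atom of the law of $Y(0)$. This excludes only a $\psi$-null set of regular states. W.p.1 every ball about $x$ is visited infinitely often while, by (R2), $x$ itself is never visited.

Let $G$ be the event that, in some ball about $x$, all visits carry the same play $a\in\mathbf{opt}(x)$. On $G$, the memory at $x$ is unanimous from the $m$-th visit to that ball onward. By the zero-one law, it suffices to find a constant $c>0$ such that
$$\mathbb P[G\mid\mathcal H(t)]\ge c\quad\text{w.p.1, for every }t\ge m. \tag{3}$$

Condition on $\mathcal H(t)$ and choose an open ball about $x$, inside $U$, that has not yet been visited. Rescale it to the unit ball $B_1$ with $x=0$, and write $B_\rho$ for the concentric open ball of radius $\rho$. Let $\mu$ be the uniform law on $B_1$, and let $Z_1,Z_2,\dots$ be the successive visits to $B_1$.

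By (R2), for $E\subset B_1$ the probability $\mathsf P(y,E)$ is within a factor $\kappa$ of $\mu(E)\mathsf P(y,B_1)$. Summing over the possible times of the $n$-th visit gives
$$\kappa^{-1}\mu(E)\le\mathbb P[Z_n\in E\mid Z_1,\dots,Z_{n-1}]\le\kappa\,\mu(E). \tag{4}$$

Put $\delta_j=8^{-j}$ and $\rho_j=\frac14+2^{1-j}$. We divide the $Z_n$ into an *opening* followed by *epochs* $j=J,J+1,\dots$, with $J\ge3$ chosen below. For a single $a\in\mathbf{opt}(x)$, we aim to have at the start of each epoch $j$:

> $(\ast_j)$ All visits so far to $B_{\rho_j}$ carry the play $a$, and every point of $B_{1/2}$ has $m$ visits within distance $\delta_j$.

If this holds for all $j\ge J$, then $G$ occurs, with the ball $B_{1/4}$.

**Keeping an agreement.** Epoch $j$ consists of $m$ groups of $\nu_j=2^j\delta_j^{-p}$ consecutive $Z_n$. Put $L=4^j$. Call the epoch *good* if:

- (a) every point of $B_{1/2}$ is within $\delta_{j+1}$ of a visit from each group;
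- (b) it contains no $L+1$ visits, in chronological order, each within $\delta_j$ of the one before.

Cover $B_{1/2}$ by $O(8^{jp})$ balls of radius $\delta_j/16$ contained in $B_1$. Property (a) holds if each group meets each ball. By (4) and union bounds, (a) and (b) fail with probability at most
$$O(8^{jp})\exp\Big(-\frac{2^j}{16^p\kappa}\Big)\qquad\text{and}\qquad\binom{m\nu_j}{L+1}(\kappa\delta_j^p)^L\le m\nu_j\,(e\kappa m2^{-j})^{L},$$
respectively. Both bounds are summable in $j$. Fix $J\ge3$ so that, whatever the states in the opening, all epochs are good with probability at least $1/2$.

A good epoch turns $(\ast_j)$ into $(\ast_{j+1})$. The second half of $(\ast_{j+1})$ follows from (a). For the first half, suppose a visit to $B_{\rho_{j+1}}$ during epoch $j$ plays something other than $a$. By (R1), its memory then contains a play other than $a$. By $(\ast_j)$, that play was made at an earlier visit within $\delta_j$.

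Trace back $L$ steps in this way. Since $\rho_{j+1}+L\delta_j=\rho_j\le\frac12$, each visit reached lies in $B_{\rho_j}$. By $(\ast_j)$ it belongs to epoch $j$, so the tracing can continue. The resulting $L+1$ visits contradict (b).

**Creating an agreement.** Choose a simple $C^1$ arc $\zeta$ in $B_1$, of unit speed in the given norm, that starts outside the closure of $B_{1/2}$ and passes within $\delta_J/2$ of every point of $B_{1/2}$. A segment serves if $p=1$, and a serpentine curve otherwise. Let $z_1,\dots,z_\ell$ be the points $\zeta(\eta),\zeta(2\eta),\dots$ along the whole arc. For small enough $\eta$:

1. $\|z_i-z_{i'}\|\le m\eta$ if $|i-i'|\le m$, and $\|z_i-z_{i'}\|>(m+\frac12)\eta$ otherwise.
2. $(m+1)\eta$ is less than both $\delta_J/2$ and the distance from the arc to the complement of $B_1$.
3. $\ell\ge 2m+K$, and the first $2m+K$ points are farther than $\eta$ from $B_{1/2}$.

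Item 1 holds because the ratio of chord to arc length tends uniformly to 1 on short subarcs, while the chords of all other subarcs are bounded away from 0.

The opening consists of $Z_1,\dots,Z_\ell$. By (4), with probability at least $c_0=(\kappa^{-1}(\eta/8)^p)^\ell$ we have $\|Z_i-z_i\|<\eta/8$ for all $i\le\ell$. On this event, items 1 and 2 show that for $m<i\le\ell$ the $m$ past visits nearest to $Z_i$ are exactly $Z_{i-m},\dots,Z_{i-1}$. By (R1), the plays along the opening therefore follow BAP.

Condition on the whole state trajectory. By Lemma 1, with probability at least $q$ all plays of the opening after the first $2m+K$ equal a single $a\in\mathbf{opt}(x)$. Item 3 then gives the first half of $(\ast_J)$. Every point of the arc has $m$ visits within $(m+1)\eta<\delta_J/2$, which gives the second half.

Thus (3) holds with $c=c_0q/2$. This constant depends neither on $t$, nor on the history, nor on the radius of the chosen ball. □
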